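# Machine Minimization for Jobs with a Second Window

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine minimization, $n$ non-preemptive jobs must be run on as few machines as possible. When each job may run anywhere in a single time window, Chuzhoy, Guha, Khanna and Naor obtain a constant approximation whenever the optimum is constant. We show that this guarantee does not survive the addition of one alternative start time per job. Suppose every job has one window and one fixed alternative interval, and that a single machine suffices. Then finding a schedule on any constant number of machines is NP-hard. Moreover, for every $\varepsilon>0$, no polynomial-time algorithm achieves $O((\log n)^{1/3-\varepsilon})$ machines unless NP has quasi-polynomial-time algorithms. We complement this with a randomized algorithm that uses $O(\sqrt{\log n})$ machines on such instances.

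We also determine the exact approximation threshold when each job has two or more windows whose lengths are fixed multiples of its processing time, assuming $\mathrm P\ne\mathrm{NP}$ and that times are given in unary. For example, with one fixed interval and one window that is $\lambda>1$ times the processing time, the threshold is $2\lceil\lambda\rceil-1$.

## 1 Introduction

We study the following scheduling problem. There are $n$ jobs, and job $j$ has a processing time $p_j$ and a list of *windows*. A *placement* of $j$ is a half-open interval of length $p_j$ inside one of its windows. A schedule chooses a placement for every job. The number of machines it needs is its *load*, the largest number of chosen placements with a common point. We denote the minimum load by OPT. The *ratio* of a window is its length divided by $p_j$, and a window of ratio 1 is a *fixed interval*.

Two cases have received most of the attention. In the *continuous* version each job has a single window, and in the *discrete* version it has a list of fixed intervals. Randomized rounding [9] gives an $O(\log n/\log\log n)$-approximation for both. Chuzhoy and Naor [7] proved that the discrete version is $\Omega(\log\log n)$-hard to approximate even when $\mathrm{OPT}=1$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. This is the strongest published lower bound that we know of.

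For the continuous version, Chuzhoy, Guha, Khanna and Naor [6] gave an algorithm that uses $O(\mathrm{OPT}^2)$ machines. This separates the two versions when OPT is constant, and it leads to an $O(\sqrt{\log n/\log\log n})$-approximation in general. A subsequent claim of a constant factor was withdrawn [5], and Yaw [12] recently lowered the exponent from $1/2$ to $1/3$.

The separation rests on the fact that, on one machine, no job can cover the window of another. If the covered job has somewhere else to go, such a placement is no longer forbidden. We ask how much of the separation remains when each job is given just one other place to go.

**Results and Techniques:** Our main result is that one extra start time per job already makes the problem polylogarithmically hard.

**Theorem 1** *Consider instances in which every job has one window and one fixed interval.*

*(a) For every constant $C>1$, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\ge C$.*

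*(b) Let $0<\varepsilon<1/3$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no deterministic polynomial-time algorithm schedules all such instances with $\mathrm{OPT}=1$ on $O((\log n)^{1/3-\varepsilon})$ machines.*

The same reduction rules out randomized algorithms under the corresponding randomized assumption. In the other direction, the inequalities of [6] still give a square-root bound.

**Theorem 2** *If every job has one window and one fixed interval, and $\mathrm{OPT}=1$, then a schedule on $O(\sqrt{\log n})$ machines can be found in randomized polynomial time.*

The windows in Theorem 1 have large ratios. For bounded ratios we obtain an exact answer. Define
$$\tau(1)=1,\qquad \tau(\lambda)=2\lceil\lambda\rceil-2\quad\text{for }\lambda>1 .$$

**Theorem 3** *Fix $q\ge2$ and rationals $\lambda_1,\dots,\lambda_q\ge1$, and let $\tau=\sum_i\tau(\lambda_i)$. Consider instances with integer data given in unary, in which each job has $q$ windows of ratios $\lambda_1,\dots,\lambda_q$. There is a polynomial-time $\tau$-approximation, and for every $\varepsilon>0$ a $(\tau-\varepsilon)$-approximation is NP-hard.*

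The algorithm in Theorem 3 rounds the natural time-indexed LP. Thus, in this setting, no efficiently computable strengthening of that LP improves the worst-case factor unless $\mathrm P=\mathrm{NP}$. We leave open the exponent between $1/3$ and $1/2$ in Theorems 1 and 2, and we prove no new hardness for jobs with a single window.

Both reductions use the nesting from the integrality gap example of [6]: wherever a job runs, it covers the windows of smaller jobs. Creating jobs for combinations of earlier choices, in order to stack up load, is an idea of Chuzhoy and Naor [7].

The new difficulty in Theorem 1 is that a covered job has only one escape. Two fixed intervals may therefore overlap only if *every* reason for using one excludes *every* reason for using the other. We enforce this with Label Cover tests indexed by dyadic blocks of nesting levels. To keep the instance small, we use a single stack of occupied fixed intervals at each level to push almost all nested chains one level deeper.

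For Theorem 3 we use exponential weights, a device familiar from balancing games [11]. For constraint problems without interval structure, hardness that matches threshold rounding was proved in [3, 4].

**Organization:** Section 2 sets up the nested instances used in both reductions. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively. Section 6 shows that $\tau$ is also the integrality gap of the natural LP.

## 2 Nested Instances

We first reduce a window to finitely many relevant choices.

**Claim 1** *A window of ratio $\lambda$ contains $\tau(\lambda)$ disjoint intervals of positive length, called* ports, *with the following properties. Every placement in the window contains a port. Every port has a* private placement, *which contains it and meets no other port.*

**Proof:** If $\lambda=1$, the port is the window itself. Otherwise, scale so that the job has length 1 and the window is $[0,\lambda)$. Put
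$$h=\lceil\lambda\rceil-1,\qquad \xi=\tfrac23(\lambda-h),\qquad \zeta=1-\xi+\tfrac{\xi}{2h},\qquad \rho=\tfrac{\xi}{10h}.$$
Since $(h+1)\xi+h\zeta=\lambda$, there are points $0=t_0<t_1<\dots<t_{2h+1}=\lambda$ whose gaps are $\xi,\zeta,\xi,\dots,\xi$. The ports are $[t_c-\rho,t_c+\rho)$ for $1\le c\le 2h$.

Every gap lies strictly between $2\rho$ and $1-2\rho$. Hence the ports are disjoint. Also, for every placement $[s,s+1)$, the segment $[s+\rho,s+1-\rho]$ contains some $t_c$ with $1\le c\le2h$, so the placement contains a port.

Finally, $t_{c+1}-t_{c-1}=1+5\rho$. The placement centered between these two points avoids all ports other than port $c$, and therefore contains port $c$. □

A *nested instance* is described by a set of *roots* and by jobs created in rounds $1,\dots,G$. A *place* is a root or a port. Each window of each job has a prescribed ratio and is *attached* to a root or to a port from an earlier round. We lay this description out so that the roots are disjoint, and the windows attached to a place are disjoint subintervals of it.

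Such a layout is easy to compute. Suppose there are $n$ jobs, each with at most $q$ windows of ratio at most $\lambda$. Suppose each port is at least $\theta\le 1$ times as long as its job. Let $K=\lceil qn\lambda/\theta\rceil$. Give the roots length 1 and the jobs of round $g$ length $K^{-g}$. The windows attached to a place of round $g$ then have total length at most $\theta K^{-g}$, where roots count as round 0. So they can be packed into it from left to right.

This takes polynomial time in binary encoding. If $G$ and the ratios are constants, scaling makes all data polynomially bounded integers.

The places form a forest, in which the parent of a port is the place to which its window is attached. The *depth* of a place is the number of ports on its path from the root, including itself. A schedule *takes* a port if the port is contained in the placement of its own job. A place is *full* if all ports on its path are taken. By Claim 1, every job takes a port of the window it uses. A full place of depth $s$ forces load at least $s$.

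**Claim 2** *Suppose each job selects one of its ports and runs on that port's private placement. If every path from a root contains at most $k$ selected ports, then the load is at most $k$.*

**Proof:** If two windows intersect, one lies below a port of the other in the forest. The windows used by the jobs running at a time $t$ therefore form a chain. For each of these jobs but the innermost, $t$ lies in the port leading to the next window. The job's private placement meets this port, so it is the selected one. The selected port of the innermost job extends the same path. □

A *Label Cover* instance consists of a biregular simple bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling $\sigma:U\cup V\to\Sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by a labeling. We use the standard consequence of the PCP theorem [1, 2] and parallel repetition [10], applied to the regular formulas of [8].

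**Fact 1** *For $0<\delta<1/2$, a 3SAT formula of size $M$ can be transformed in time $M^{O(\log(1/\delta))}$ into a Label Cover instance with $|\Sigma|\le\delta^{-O(1)}$. The value is 1 if the formula is satisfiable and at most $\delta$ otherwise.*

## 3 One Window and One Fixed Interval

The main step is the following reduction. Logarithms are to base 2.

**Theorem 4** *Let $S\ge2$ be a power of two. A 3SAT formula of size $M$ can be transformed in time $2^{O(S^3\log S\,\log(MS))}$ into an instance with one window and one fixed interval per job. If the formula is satisfiable then $\mathrm{OPT}=1$, and otherwise $\mathrm{OPT}\ge S$.*

We first derive Theorem 1 from it.

**Proof of Theorem 1:** Part (a) follows by taking $S$ constant. For part (b), let $S$ be the least power of two above $(\log M)^{1/\varepsilon}$. The reduction takes quasi-polynomial time, and $\log n\le S^{3+2\varepsilon}$ for large $M$. Thus $(\log n)^{1/3-\varepsilon}\le S^{1-2\varepsilon}=o(S)$. The supposed algorithm would therefore find a schedule on fewer than $S$ machines exactly when the formula is satisfiable. □

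### 3.1 The Construction

Apply Fact 1 with $\delta=1/(8S^5)$.

**Blocks.** The construction has *steps* $0,\dots,S-1$. A *block* is a dyadic interval of steps, so there are $2S-1$ blocks. Let $\mathcal P(s)$ be the partition of $[0,s)$ into maximal blocks. For $s<S$ it has at most $\log S$ members. We will use the following property:
$$\text{if } a\le b<s \text{ and } a\in B\in\mathcal P(s),\text{ then } b\in B \text{ or } B\in\mathcal P(b). \tag{1}$$
Indeed, if $b\notin B$, then $B\subseteq[0,b)\subseteq[0,s)$, and $B$ is maximal in the smaller interval too.

**Tracks and challenges.** A *track* $\mathbf u$ assigns a vertex $u_B\in U$ to every block. A *challenge* $\mathbf v$ assigns a vertex $v_B\in V$ to every block. Let $\mathbf v|_s$ be the restriction of $\mathbf v$ to the blocks contained in $[0,s)$. Thus $v_B$ is revealed only after block $B$ ends. A track *fits* $\mathbf v|_s$ if $u_Bv_B\in E$ for all these blocks.

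**Answers.** An *answer at step $s$* gives a label $\alpha(B)\in\Sigma$ to two kinds of blocks.

- If $s\in B$, the label is meant for $u_B$. Once $v_B$ is specified, the answer *claims* the label $\pi_{u_Bv_B}(\alpha(B))$ for $B$.
- If $B\in\mathcal P(s)$, the label is meant for $v_B$, and the answer *claims* $\alpha(B)$ for $B$.

There are at most $A=|\Sigma|^{2\log S+1}$ answers at each step. Every job will have a *long window* of ratio $A+1$, which has $2A$ ports. For each step, fix a surjection from the port numbers onto the answers.

**Records.** A *record of length $s$* is a tuple $R=(\mathbf u;c_0,\dots,c_{s-1})$ consisting of a track and $s$ port numbers. It specifies one answer for each step before $s$. Write $R|_a$ for its prefix of length $a$.

Consider two records of length $s$ whose tracks fit $\mathbf v|_s$. They *clash* if, for some $a\le b<s$, the step-$a$ answer of one and the step-$b$ answer of the other claim the same label for the block $B\in\mathcal P(s)$ that contains $a$. Both claims are defined, by (1).

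**Histories and stacks.** These are defined together, by induction on $s$. A *history of length $s$* is a tuple
$$H=(\mathbf v|_s;\,Q_0,\dots,Q_{s-1}),$$
where each $Q_a$ is a stack for the prefix $H|_a=(\mathbf v|_a;Q_0,\dots,Q_{a-1})$ and $|Q_a|<S$.

A record $R$ of length $s$ is *eligible* for $H$ if its track fits $\mathbf v|_s$ and, for each $a<s$, the prefix $R|_a$ clashes with no member of $Q_a$. A *stack* for $H$ is a possibly empty sequence of eligible records in which no two entries clash.

**Jobs.** There are two roots, one for long windows and one for fixed intervals. Let $H$ be a history of length $s<S$, let $Q$ be a stack for $H$ with $|Q|<S$, and let $R=(\mathbf u;c_0,\dots,c_{s-1})$ be such that the concatenation $Q\circ R$ is also a stack for $H$. For each such triple, create a job $J(H,Q,R)$ in round $sS+|Q|+1$.

- Its long window is attached to the first root if $s=0$. Otherwise it is attached to port $c_{s-1}$ of the long window of $J(H|_{s-1},Q_{s-1},R|_{s-1})$.
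- Its fixed interval is attached to the second root if $Q$ is empty. If $Q=Q'\circ R'$, it is attached to the fixed interval of $J(H,Q',R')$.

The definitions ensure that the jobs referred to exist and belong to earlier rounds.

A record is described by $O(S\log|U|+S\log (2A))=O(S\log S\log(MS))$ bits. A job is described by $O(S^2)$ records and part of a challenge. Enumerating all descriptions gives the running time in Theorem 4.

### 3.2 Satisfiable Formulas

Let $\sigma$ satisfy all edges. Call an answer at step $a$ *true* if it gives $\sigma(u_B)$ to each block containing $a$, and $\sigma(v_B)$ to each block in $\mathcal P(a)$. Truth depends only on the track and on $\mathbf v|_a$, so it has the same meaning for a job and for all jobs below its long window. If $u_Bv_B\in E$, any claim that a true answer makes for $B$ equals $\sigma(v_B)$.

Job $J(H,Q,R)$ selects its fixed interval if $R$ contains a true answer. Otherwise it selects a port of its long window that carries the true answer for the current step.

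A selected port under the first root carries a true answer. Every job whose long window lies below it has this answer in its record, and so selects its fixed interval. Hence a path from the first root has at most one selected port.

The jobs along a path from the second root share a history, and their records form a stack. If two of these records contained true answers, at steps $a\le b$, both would claim $\sigma(v_B)$ for the block $B\in\mathcal P(s)$ containing $a$. The records would then clash. So this path also has at most one selected port, and Claim 2 gives $\mathrm{OPT}=1$.

### 3.3 Unsatisfiable Formulas

Suppose the value is at most $\delta$, and fix a schedule of load less than $S$. We will find a full place of depth $S$, which is a contradiction.

Draw $(\mathbf u,\mathbf v)$ by choosing an independent uniform edge $u_Bv_B$ for every block. For each step $s$ we define a history $H_s$, a set of *alive* tracks, and a record $R_s(\mathbf u)$ for each alive track. These objects depend on the challenge only through $\mathbf v|_s$.

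We maintain that $R_s(\mathbf u)$ is eligible for $H_s$, and that the long windows of the jobs $J(H_s,\cdot,R_s(\mathbf u))$ are attached to a full place of depth $s$. At step 0 the history is empty and all tracks are alive.

Let $\eta=1/(4S^2)$. An alive track $\mathbf u$ is *safe* if
$$\Pr_{\mathbf u'}\big[\mathbf u'\text{ is alive and }R_s(\mathbf u')\text{ clashes with }R_s(\mathbf u)\ \big|\ \mathbf v|_s\big]\le\eta ,$$
where $\mathbf u'$ is drawn from the distribution of the track conditioned on $\mathbf v|_s$. Step $s$ is carried out as follows, with all ties broken by a fixed order.

> PROCEDURE ADVANCE
>
> 1. Start with the empty stack $Q$.
> 2. While there is a safe track $\mathbf u$ such that $Q\circ R_s(\mathbf u)$ is a stack for $H_s$ and $J(H_s,Q,R_s(\mathbf u))$ runs on its fixed interval, append $R_s(\mathbf u)$ to $Q$. Let $Q_s$ be the final stack.
> 3. A track *survives* if it is safe and its record clashes with no member of $Q_s$. For each such track, extend its record by a port $c_s$ that $J(H_s,Q_s,R_s(\mathbf u))$ takes in its long window.

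The fixed intervals found in line 2 are nested and occupied, so $|Q|<S$ throughout. The job in line 3 therefore exists. It runs in its long window because line 2 has stopped. The port it takes is a full place of depth $s+1$.

If $s+1<S$, let $H_{s+1}=(\mathbf v|_{s+1};Q_0,\dots,Q_s)$, and declare alive the survivors that fit $\mathbf v|_{s+1}$. This preserves the invariant. The random track always fits, so it remains to show that it survives all steps with positive probability.

**Claim 3** *Let $\mathbf u,\mathbf u'$ be drawn independently conditioned on $\mathbf v|_s$. The probability, taken also over $\mathbf v|_s$, that both are alive at step $s$ and their records clash is at most $S^2\delta$.*

**Proof:** For $a<s$, let $B\in\mathcal P(s)$ contain $a$, and define
$$m_a(\mathbf v|_s)=\max_{x\in\Sigma}\ \Pr\big[\mathbf u\text{ survives step }a\text{ and its step-}a\text{ answer claims }x\text{ for }B\ \big|\ \mathbf v|_s\big].$$
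We show that $\mathbb E[m_a]\le\delta$. Survival at step $a$ and the answer given there are determined by $\mathbf u$ and $\mathbf v|_a$. Since $a\in B$, they do not depend on $v_B$.

Fix all coordinates of $\mathbf v|_s$ other than $v_B$, and build a labeling as follows.

- Label $y\in V$ by a label $x$ attaining the maximum when $v_B=y$.
- Draw the coordinates of $\mathbf u$ other than $u_B$ from their conditional distribution. They are independent of the edge $u_Bv_B$. Label $z\in U$ by $\alpha(B)$, where $\alpha$ is the step-$a$ answer of the track completed by $u_B=z$. If that track has no such answer, use any label.

The expected fraction of satisfied edges is at least the conditional expectation of $m_a$. It is also at most $\delta$. Hence $\mathbb E[m_a]\le\delta$.

Now fix $a\le b<s$, and condition on $\mathbf v|_s$ and on an alive $\mathbf u'$. The step-$a$ claim of $\mathbf u$ for $B$ matches the step-$b$ claim of $\mathbf u'$ with probability at most $m_a$. Summing over $a\le b$ and over the two orders of the tracks gives at most $s(s+1)\delta\le S^2\delta$. □

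By Claim 3 and Markov's inequality, the random track is alive but unsafe at step $s$ with probability at most $S^2\delta/\eta$. The stack $Q_s$ is determined by $\mathbf v|_s$ and consists of fewer than $S$ records of safe tracks. So the random track is alive and clashes with one of them with probability at most $S\eta$. The probability of failing at some step is thus at most
$$S\left(\frac{S^2\delta}{\eta}+S\eta\right)=\frac12+\frac14<1 .$$
Some track survives step $S-1$ for some challenge, and this gives a full place of depth $S$. The proof of Theorem 4 is complete. □

## 4 The Rounding Procedure

In this section we prove Theorem 2. We use the following form of the rounding result in [6, Section 3].

**Fact 2** *Suppose single-window jobs have an explicitly given fractional schedule of load at most $k$, where $k\ge1$, in which no placement of positive weight contains a job's window. Then they can be scheduled on $O(k)$ machines in polynomial time.*

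To obtain this form, note that each interval produced by Procedure Partition of [6] lies inside a placement of positive weight, and so contains no window. The proof of Theorem 1 of [6] uses only the assignment and load constraints of the LP, and it then schedules all the jobs. See also [12, Lemma 3].

Let $W_j$ and $F_j$ be the window and the fixed interval of job $j$.

**Candidate placements.** As in [6, Appendix A], first fill one machine greedily using only the windows $W_j$, always choosing the unscheduled job that can finish first. Remove these jobs. Let $P$ consist of their finishing times and all window endpoints. By the greedy rule, the closure of every window placement of a remaining job meets $P$.

The candidate start times of $j$ are the points of $P\cup(P-p_j)$ that are feasible in $W_j$, together with the midpoints between consecutive ones. Every placement in $W_j$ can be replaced by a candidate whose closure contains the same points of $P$. The replacement contains the same windows $W_i$ as the original.

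Apply this replacement to the window placements of a one-machine schedule. They then have load at most 4. Indeed, each point of $P$ lies in at most two closures, and the closure of a candidate containing a time $t$ includes the nearest point of $P$ on one side of $t$.

**The linear program.** On one machine, a job $j$ must use $F_j$ if another job covers $W_j$. We therefore discard every candidate that contains the windows of two other jobs whose fixed intervals intersect. The following system over the remaining candidates is feasible:
$$y_j+\sum_I x(I,j)=1,\qquad \sum_{i\ne j}\ \sum_{I\supseteq W_j}x(I,i)\le y_j\qquad\forall j,$$
$$\sum_j\sum_{I\ni t}x(I,j)\le4,\qquad \sum_{j:\,t\in F_j}y_j\le1\qquad\forall t,\qquad x,y\ge0 .$$
The second constraint adapts Inequality (3) of [6]. Only polynomially many times $t$ need to be considered.

**Rounding.** Jobs with $y_j\ge1/2$ use $F_j$, on two machines. Other jobs whose window $W_j$ has ratio 1 use that window, on eight machines. Let $J^*$ be the set of remaining jobs, and let $L=\lceil\log (n+1)\rceil$.

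For each $j\in J^*$, sample $L$ independent placements from the distribution $x(\cdot,j)/(1-y_j)$. Let $N_j$ be the number of samples, over all jobs, that contain $W_j$. A sample never contains its own job's window. For each time $t$, the following two quantities are sums of independent indicators.

- The number of samples containing $t$ has mean at most $8L$.
- The sum $\sum_{j\in J^*:\,t\in F_j}N_j$ has mean at most $2L$. Each sample contributes at most 1, by the discarding rule.

By Chernoff bounds, with high probability both quantities are $O(L)$ for all $t$. Send every job of $J^*$ with $N_j\ge\sqrt L$ to its fixed interval. This needs $O(\sqrt L)$ machines.

Divide the other jobs into at most $\lceil\sqrt L\rceil$ classes according to the value of $N_j$. Suppose a sample $I$ of job $i$ contains $W_j$. Every sample containing $W_i$ then contains $W_j$, while $I$ contains $W_j$ and not $W_i$. Thus $N_j>N_i$, and no sample contains a window from its own job's class.

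Giving each sample weight $1/L$ yields, for each class, a fractional schedule of load $O(1)$ to which Fact 2 applies. Each class needs $O(1)$ machines, so the total is $O(\sqrt L)$. □

## 5 Windows of Bounded Ratio

We now prove Theorem 3.

### 5.1 The Algorithm

Since the data are integers, some optimal schedule has integer start times. Solve the natural LP over the integer placements:
$$\min z\quad\text{s.t.}\quad \sum_Ix(I,j)=1\ \ \forall j,\qquad \sum_j \ell_j(t)\le z\ \ \forall t,\qquad x\ge0,$$
where $\ell_j(t)=\sum_{I\ni t}x(I,j)$ and $t$ ranges over integer times. In unary encoding this LP has polynomial size.

**Claim 4** *Every job $j$ has a placement on which $\ell_j(t)\ge1/\tau$ throughout.*

**Proof:** Otherwise the times with $\ell_j(t)<1/\tau$ meet every integer placement. Take an inclusion-minimal set $X$ of such times that still does so. By minimality, for each $t\in X$ we can choose a placement that meets $X$ only in $t$.

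Consider the points $t_1<\dots<t_m$ whose chosen placements lie in a given window of ratio $\lambda$. Let $s_1,\dots,s_m$ be the start times of these placements. If $\lambda=1$, then $m\le1$. Otherwise, note that
$$s_i+p_j\le t_{i+1}<s_{i+2}.$$
With $h=\lceil\lambda\rceil-1$, having $m\ge2h+1$ would give $s_{2h+1}-s_1>hp_j\ge(\lambda-1)p_j$, which is impossible. So $m\le\tau(\lambda)$ in both cases, and $|X|\le\tau$.

Since $X$ meets every placement, $1\le\sum_{t\in X}\ell_j(t)<1$, a contradiction. □

Schedule each job on such a placement. The load at time $t$ is at most $\tau\sum_j\ell_j(t)\le\tau z\le\tau\cdot\mathrm{OPT}$.

### 5.2 The Reduction

Fix a small rational $\gamma>0$, apply Fact 1 with $\delta=\gamma^4/2$, and let $S$ be a large constant. Let $C_1$ index the ports of a job's first window, and let $C_2$ index its other ports. Both sets are nonempty, and $|C_1|+|C_2|=\tau$.

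**Claim 5** *Let $\nu_1,\nu_2$ be distributions on $\Sigma$ with $\sum_y\nu_1(y)\nu_2(y)\le\gamma^4$. There is a map $\varphi:\Sigma\to C_1\cup C_2$ such that $\nu_i(\varphi^{-1}(c))\le1/\tau+2\gamma$ for $i=1,2$ and all $c\in C_i$.*

**Proof:** Let $X_i=\{y:\nu_i(y)>\gamma^2\}$. The hypothesis implies that $X_1$ and $X_2$ are disjoint, and that $\nu_2(X_1)$ and $\nu_1(X_2)$ are at most $\gamma^2$. Send $X_1$ to a port in $C_2$ and $X_2$ to a port in $C_1$.

Send each remaining label to an independent uniform port. For $c\in C_i$, let $Z_c$ be the $\nu_i$-mass that is sent to $c$ at random. It has mean at most $1/\tau$ and variance at most $\gamma^2/\tau$. The variances sum to at most $\gamma^2$, so in some outcome every $Z_c$ is within $\gamma$ of its mean. Each port then receives mass at most $1/\tau+\gamma+\gamma^2$. □

Create a root for each vertex in $U\cup V$. Every place $P$ carries a counter $f_P:\Sigma\to\mathbb Z_{\ge0}$, which is zero at the roots. Define
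$$\Phi(P)=\sum_{x\in\Sigma}(1+\gamma)^{f_P(x)},\qquad \mu_P(x)=\frac{(1+\gamma)^{f_P(x)}}{\Phi(P)} .$$

There are $4S$ rounds. In each round, consider every edge $uv$ and every pair of previously created places of depth less than $S$, with $P_1$ under $u$ and $P_2$ under $v$. Let $\nu_1$ be the image of $\mu_{P_1}$ under $\pi_{uv}$, and let $\nu_2=\mu_{P_2}$.

If $\sum_y\nu_1(y)\nu_2(y)\le\gamma^4$, find a map $\varphi$ as in Claim 5 by exhaustive search and create a job. Attach its first window to $P_1$ and its other windows to $P_2$. Its port $c$ receives the counter
$$x\mapsto\begin{cases}f_{P_1}(x)+\mathbf 1[\varphi(\pi_{uv}(x))=c]&\text{if }c\in C_1,\\ f_{P_2}(x)+\mathbf 1[\varphi(x)=c]&\text{if }c\in C_2.\end{cases}$$
A round that starts with $N$ places adds at most $\tau N^2$. The number of rounds is constant, so the instance has polynomial size, even in unary.

**Satisfiable formulas.** Given a satisfying labeling $\sigma$, let each job created for an edge $uv$ select the port $\varphi(\sigma(v))$. If $P$ lies under the vertex $w$, the number of selected ports on its path is exactly $f_P(\sigma(w))$.

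By Claim 5, $\Phi$ grows by a factor of at most $1+\gamma(1/\tau+2\gamma)$ from a place to its child. All depths are at most $S$, and $(1+\gamma)^{f_P(x)}\le\Phi(P)$. Claim 2 therefore gives
$$\mathrm{OPT}\le k:=\frac{\ln|\Sigma|+S\gamma(1/\tau+2\gamma)}{\ln(1+\gamma)} .$$

**Unsatisfiable formulas.** Suppose a schedule has load less than $S$. Let $D_g(w)<S$ be the largest depth of a full place under $w$ that exists after round $g$. For a fixed $g<4S$, choose a place $P_w$ attaining this depth for every vertex $w$.

Label each vertex $w$ independently according to $\mu_{P_w}$. An edge $uv$ is satisfied with probability $\sum_y\nu_1(y)\nu_2(y)$, computed for the pair $(P_u,P_v)$. The average of these probabilities is at most $\delta$. So for at least half of the edges the probability is at most $\gamma^4$.

For each such edge, round $g+1$ creates a job attached to $P_u$ and $P_v$. This job takes a port, and hence
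$$D_{g+1}(u)+D_{g+1}(v)\ge D_g(u)+D_g(v)+1 .$$
The average of $D_g(u)+D_g(v)$ over the edges thus rises by at least $1/2$ in each round. It reaches $2S$ after $4S$ rounds, a contradiction. Therefore $\mathrm{OPT}\ge S$.

The alphabet depends only on $\gamma$. As $S\to\infty$, the gap $S/k$ tends to
$$\frac{\ln(1+\gamma)}{\gamma(1/\tau+2\gamma)},$$
which tends to $\tau$ as $\gamma\to0$. This completes the proof of Theorem 3. □

## 6 Integrality Gap

The natural LP has integrality gap exactly $\tau$ for every list of ratios, including the case $q=1$. The upper bound is the rounding of Section 5.1, which did not use $q\ge2$.

For the lower bound, we combine the tree example of [6, Section 4] with the ports of Claim 1. Start with one root. For each place of depth less than $s$, create one job and attach all its windows to that place. In any schedule, following taken ports from the root leads to a full place of depth $s$. Hence $\mathrm{OPT}\ge s$.

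Scale so that the private placements have integer endpoints, and give each of them weight $1/\tau$. The windows containing a time $t$ form a chain of length at most $s$. In all but the innermost, $t$ lies in a port, so the corresponding job contributes only $1/\tau$ at $t$. The fractional load is at most $1+(s-1)/\tau$, and the ratio tends to $\tau$ as $s\to\infty$.
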